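# THE POLYHEDRAL METHOD CONVERGES: EXPONENTIAL RATES FOR ANALYTIC-CENTER PREFERENCE ELICITATION IN ROBUST REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The polyhedral method of Toubia, Hauser and Simester (2004) is a standard way to elicit a linear reward from few pairwise comparisons. It cuts the ambiguity set through its analytic center, across the longest axis of an inscribed ellipsoid. Whether this shrinks the set to the true parameter has remained open, and recent work replaces the method in order to obtain guarantees. We prove that the method itself converges. For every true parameter, the diameter of the ambiguity set decreases faster than any inverse power of the number of queries. For almost every parameter it decreases exponentially. With $d$ features, $O(d^3\log(d/\varepsilon))$ queries give diameter $\varepsilon$ on average. These results allow cuts that are only roughly central and only weakly aligned with the axis. After a random perturbation of the cuts of any fixed relative size, the expected number of queries is $O(d\log(d/\varepsilon))$ for every parameter, which is the optimal order. All rates carry over to the max–min policy of preference-based robust reinforcement learning.

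## 1 INTRODUCTION

Reinforcement learning needs a reward function, and a decision-maker (DM) can seldom write one down. Preference-based methods infer it from comparisons of trajectories (Christiano et al., 2017; Wirth et al., 2017). When comparisons are few and reliable, one can keep all rewards that agree with them and optimize against the worst (Armbruster & Delage, 2015). Anonymous (2026) develops this approach as preference-based robust reinforcement learning (PbRRL), and bounds the loss of the robust policy by the size of the ambiguity set.

The best-known way to shrink such a set is the polyhedral method (Toubia et al., 2004), which has been extended to inconsistent answers and to nonlinear utilities (Bertsimas & O'Hair, 2013; Zhang et al., 2025). It has lacked a convergence theory. Anonymous (2026) observes that successive cuts may be almost parallel, and therefore bisects a cuboid along fixed directions (VCMC). Wei et al. (2026) also use coordinate cuts, and note that their argument does not apply to the analytic center.

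Table 1: Number of cuts that suffice for accuracy $\varepsilon$.

| Method | Quantity controlled | Bound |
|---|---|---|
| Analytic center, all cuts kept (Goffin et al., 1996) | Inradius | $\tilde O(d^2/\varepsilon^2)$ |
| Analytic center, cuts pruned (Atkinson & Vaidya, 1995) | Inradius | $O(d\log^2(1/\varepsilon))$ |
| VCMC (Anonymous, 2026) | Diameter | $O(d\log(d/\varepsilon))$ |
| Polyhedral method, every parameter (this paper) | Diameter | $\exp O(d+\sqrt{d\log(1/\varepsilon)})$ |
| Polyhedral method, on average (this paper) | Diameter | $O(d^3\log(d/\varepsilon))$ |
| Perturbed polyhedral method, every parameter (this paper) | Diameter | $O(d\log(d/\varepsilon))$ in expectation |

An analysis of the original method meets two difficulties.

**Challenge 1: Why should a cut make progress?** The analytic center depends on every past answer, including redundant ones. It can lie close to the boundary, so a cut through it may remove almost nothing. The classical bounds for methods that keep all cuts are polynomial in $1/\varepsilon$ (Nesterov, 1995; Goffin et al., 1996). We use their determinant potential to show that slow progress forces the true parameter to lie unusually close to many cuts. A questionnaire that does not know the parameter can rarely achieve this.

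**Challenge 2: Why should the set shrink in every direction?** Cutting-plane theory controls volume or inradius. A long, thin set can still contain rewards with very different optimal policies. We instead control the width of the set across each cut, and the longest-axis rule turns this into a bound on the diameter.

The contributions are as follows:

- The polyhedral method converges for every true parameter, at a superpolynomial rate (Theorem 3.3).
- It converges exponentially for almost every parameter, and its average query complexity is polynomial in $d$ and linear in $\log(1/\varepsilon)$ (Theorem 3.4). This is the main result.
- A small random perturbation makes it order-optimal for every parameter (Theorem 3.6).
- The robust policy inherits these rates (Corollary 3.7).

Section 2 sets up the model and Section 3 states the results. The proofs are in Appendices A and B.

## 2 Preference-based Robust Reinforcement Learning

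### 2.1 Markov Decision Process with Preferences

We use the model of Anonymous (2026), with horizon $T$, discount $\gamma\in[0,1]$ and a known feature map $\phi$ into $\mathbb R^d$, where $d\ge3$ and $\|\phi\|\le\overline B_\phi$. A trajectory has feature vector $z=\sum_{t<T}\gamma^t\phi(s_t,a_t,s_{t+1})$. Its mean under a policy $\pi$ is $\bar z(\pi)$.

**Assumption 2.1.** The DM has a parameter $\theta^\star\ge0$ with $\langle\mathbf 1,\theta^\star\rangle=1$. Of two trajectories, the DM chooses the one with larger $\langle\theta^\star,z\rangle$, breaking ties arbitrarily.

Put $n=d-1$ and $R(\mu)=(\mu,1-\sum_j\mu_j)$. Then $\theta^\star=R(\mu^\star)$ for some $\mu^\star$ in
$$\mathcal P_0=\{\mu\in\mathbb R^n:\mu\ge0,\ \textstyle\sum_j\mu_j\le1\}.$$
Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 The Ambiguity Set and Its Analytic Center

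A query $(z^A,z^B)$ reveals on which side of the hyperplane $\langle R(\mu),z^A-z^B\rangle=0$ the parameter lies. After $t$ queries the ambiguity set is
$$\mathcal P_t=\{\mu:s_i(\mu)\ge0,\ -n\le i\le t\}.$$
From now on $s_i$ denotes an affine function with unit gradient $a_i$, and the indices $i\le0$ describe $\mathcal P_0$. Let $D_t$ be the diameter of $\mathcal P_t$. For $0<\varepsilon\le1/2$, let $N_\varepsilon=\min\{t:D_t\le\varepsilon\}$.

The *analytic center* $x_t$ maximizes $F_t=\sum_{i\le t}\log s_i$. Define
$$G_t(y)=F_t(x_t)-F_t(y)\ge0,\qquad H_t=\sum_{i\le t}\frac{a_ia_i^\top}{s_i(x_t)^2}.$$
The ellipsoid $E_t=\{v:v^\top H_tv\le1\}$ has a longest semi-axis of length $r_t$ and unit direction $e_t$.

For $y\in\mathcal P_t$, put $u_i=s_i(y)/s_i(x_t)\ge0$. Stationarity of $x_t$ gives $\sum_iu_i=d+t$, so $\sum_i(u_i-1)^2\le(d+t)^2$. This yields the inclusions of Sonnevend (1986):
$$x_t+E_t\subseteq\mathcal P_t\subseteq x_t+(d+t)E_t.\tag{1}$$

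## 3 The Polyhedral Method

### 3.1 Algorithm

**Algorithm 1** (polyhedral method). For $t=0,\dots,N-1$:

1. Compute $x_t$ and $e_t$.
2. Pose a query whose hyperplane passes through $x_t$ and is orthogonal to $e_t$.
3. Add the DM's answer as the constraint $s_{t+1}\ge0$.

Return $\hat\pi_N\in\arg\max_\pi\min_{\mu\in\mathcal P_N}\langle R(\mu),\bar z(\pi)\rangle$.

In practice Step 2 is carried out only approximately, so we analyze a larger class.

**Definition 3.1.** Let $0<\kappa\le1$. A *$\kappa$-polyhedral rule* chooses each query as a function of the earlier answers, so that

- (i) hyperplane $t+1$ contains a point $q$ with $G_t(q)\le1$, and
- (ii) $|\langle a_{t+1},e_t\rangle|\ge\kappa$.

Algorithm 1 is such a rule with $\kappa=1$. For $i\ge1$, let $w_i$ be the width of $\mathcal P_{i-1}$ in direction $a_i$. By (1) and (ii),
$$w_{t+1}\ge2\kappa r_t\ge\frac{\kappa D_t}{d+t}.\tag{2}$$

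### 3.2 Trajectory Query Generation

A finite set of trajectories yields finitely many hyperplanes, so no method can converge to a point without some richness. Toubia et al. (2004) choose one alternative for each end of the axis, maximizing its utility there subject to a common budget on utility at the center. With binding budgets, this is the following rule.

**Proposition 3.2.** *Suppose the compact set $\mathcal Z$ of available feature vectors contains a ball of radius $\varrho\operatorname{diam}\mathcal Z>0$ about $z_0$. Let $z^A$ maximize and $z^B$ minimize $\langle R(x_t+e_t),z\rangle$ over $\{z\in\mathcal Z:\langle R(x_t),z-z_0\rangle=0\}$. This rule is $(2\varrho/d)$-polyhedral.*

Under the same hypothesis, every hyperplane is the hyperplane of some query.

### 3.3 Convergence of the Polyhedral Method

**Theorem 3.3.** *For every $\kappa$-polyhedral rule, every $\mu^\star\in\mathcal P_0$ and all $N\ge d^C$,*
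$$D_N\le\frac{4N^2}{\kappa}\exp\Big(-\frac{c\log^2N}{d}\Big).$$
*In particular, $\bigcap_N\mathcal P_N=\{\mu^\star\}$.*

Thus almost parallel cuts never prevent convergence. This bound is informative only when $\log N$ exceeds a multiple of $d$. The next theorem has no such restriction.

**Theorem 3.4.** *Fix a $\kappa$-polyhedral rule.*

1. *If $\mu^\star$ is uniform on $\mathcal P_0$, then $\mathbb E N_\varepsilon\le Cd^3\log\dfrac d{\kappa\varepsilon}$.*
2. *For Lebesgue-almost every $\mu^\star\in\mathcal P_0$,*
$$\limsup_{N\to\infty}\frac{\log D_N}{N}\le-\frac c{d^3}.$$

**Remark 3.5.** The alignment $\kappa$ enters part 1 only through a logarithm and does not affect the rate in part 2. VCMC, by comparison, needs queries that realize prescribed hyperplanes exactly. The rule uses no prior, and part 2 holds almost surely under every prior that has a density.

### 3.4 Convergence under Perturbed Queries

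Fix $0<\eta<1$. The *$\eta$-perturbed method* replaces the hyperplane in Step 2 by $f_t=0$, where
$$f_t(\mu)=\langle\alpha_t,\mu-x_t\rangle+\eta r_tb_t,\qquad\alpha_t=e_t+\eta g_t/\sqrt n.$$
Here $g_t\sim\mathcal N(0,I_n)$ and $b_t$ is standard Cauchy, all independently. The tilt and the shift both have typical relative size $\eta$.

**Theorem 3.6.** *For every $\mu^\star\in\mathcal P_0$, the $\eta$-perturbed method satisfies*
$$\mathbb EN_\varepsilon\le C\eta^{-12}\,d\log(d/\varepsilon).$$

For fixed $\eta$ and $\varepsilon\le d^{-2}$, this order is optimal. Indeed, a set of diameter $\varepsilon$ occupies at most a fraction $(n\varepsilon)^n$ of $\mathcal P_0$. By the entropy bound for binary trees, every method therefore needs at least $n\log_2(1/(n\varepsilon))$ queries on average.

Theorem 3.6 is a smoothed analysis in the spirit of Spielman & Teng (2004). Baraniuk et al. (2017) obtain exponential decay from fully random hyperplanes on a prescribed schedule of scales. Here the center and its ellipsoid set the location and the scale.

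### 3.5 Convergence of the Learned Robust Policy

Let $\mathrm{SubOpt}(\pi)=\sup_{\pi'}\langle\theta^\star,\bar z(\pi')-\bar z(\pi)\rangle$.

**Corollary 3.7.** *In all the settings above, $\mathrm{SubOpt}(\hat\pi_N)\le T\overline B_\phi\sqrt d\,D_N$. Hence under any $\kappa$-polyhedral rule the suboptimality tends to zero for every $\theta^\star$. For almost every $\theta^\star$ it is at most $e^{-cN/d^3}$ for all large $N$.*

## 4 Conclusion

The polyhedral method converges for every DM, and exponentially for almost every DM, without discarding or reweighting any answer. Two questions remain for the unperturbed method. We have not shown that the exceptional null set in Theorem 3.4 is empty, and we do not know whether $d^3$ can be replaced by $d$. Response errors are outside the model.

## REFERENCES

Anonymous. Query-efficient preference-based robust reinforcement learning from pairwise comparisons. Manuscript under review, 2026.

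B. Armbruster and E. Delage. Decision making under uncertainty when preference information is incomplete. *Management Science*, 61, 2015.

D. S. Atkinson and P. M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. *Mathematical Programming*, 69, 1995.

R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Transactions on Information Theory*, 63, 2017.

D. Bertsimas and A. O'Hair. Learning preferences under noise and loss aversion: An optimization approach. *Operations Research*, 61, 2013.

P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

J.-L. Goffin, Z.-Q. Luo, and Y. Ye. Complexity analysis of an interior cutting plane method for convex feasibility problems. *SIAM Journal on Optimization*, 6, 1996.

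F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

Y. Nesterov. Complexity estimates of some cutting plane methods based on the analytic barrier. *Mathematical Programming*, 69, 1995.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 2016.

G. Sonnevend. An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. *System Modelling and Optimization*, 1986.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 51, 2004.

O. Toubia, J. Hauser, and D. Simester. Polyhedral methods for adaptive choice-based conjoint analysis. *Journal of Marketing Research*, 41, 2004.

J. Wei, J. Liu, and H. Xu. Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. arXiv:2606.13418, 2026.

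C. Wirth, R. Akrour, G. Neumann, and J. Fürnkranz. A survey of preference-based reinforcement learning methods. *JMLR*, 18, 2017.

S. Zhang, S. Guo, M. Sim, and H. Xu. Adaptive utility elicitation for robust decision making. arXiv:2503.23269, 2025.

## A Auxiliary Lemmas

**Lemma A.1.** *If a convex body in $\mathbb R^n$ has width $w$ in direction $a$, then a slab of width $\delta$ orthogonal to $a$ contains at most a fraction $n\delta/w$ of its volume.*

*Proof.* Let $S$ be the largest volume of a section orthogonal to $a$. The slab contains volume at most $\delta S$. The body contains two cones over that section with total height $w$, so its volume is at least $wS/n$. □

**Lemma A.2.** *Add any constraint $s_{t+1}\ge0$ that leaves a nonempty interior, with gradient $a$ of any length. Put $\rho=\max\{|\langle a,x-x_t\rangle|:G_t(x)\le1\}$. Then*
$$F_{t+1}(x_{t+1})\le F_t(x_t)+\log\big(|s_{t+1}(x_t)|+\rho\big),\qquad\rho\le3r_t\|a\|.$$

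*Proof.* Let $g=G_t(x_{t+1})$ and $g'=\max(1,g)$. By convexity, $G_t\le1$ at $x_t+(x_{t+1}-x_t)/g'$. Hence $s_{t+1}(x_{t+1})\le g'(|s_{t+1}(x_t)|+\rho)$. The first claim follows because $\log g'\le g$.

With $u_i=s_i(x)/s_i(x_t)$, we have $G_t(x)=\sum_i(u_i-1-\log u_i)$. If this is at most 1, then every $u_i\le4$. On that range $u-1-\log u\ge(u-1)^2/8$, so $x-x_t\in\sqrt8\,E_t$. □

The next lemma adapts the argument of Goffin et al. (1996). It normalizes each cut by the width at the time of the cut, and applies to any window of queries.

**Lemma A.3.** *Assume condition (i). Let $0\le k<K$, $M=K-k$ and $w=\min_{k<i\le K}w_i$. For all $y\in\operatorname{int}\mathcal P_K$ and $A\ge1$,*
$$M\log\frac A4\le G_k(y)+\sum_{k<i\le K}\log\frac{w_i}{s_i(y)}+\frac{nA^2}2\log\Big(1+\frac{MD_k^2}{w^2}\Big).\tag{3}$$
*Lengths may be measured in any Euclidean structure on $\mathbb R^n$.*

*Proof.* For $k\le t\le K$, let
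$$V_t=D_k^{-2}I+\sum_{k<i\le t}\frac{a_ia_i^\top}{w_i^2}.$$
Hyperplane $i$ meets $\mathcal P_{i-1}$, so $0\le s_i\le w_i$ on $\mathcal P_t$ for $k<i\le t$. Taylor's formula at the maximizer $x_t$ gives
$$G_t(x)\ge\frac12\sum_{k<i\le t}\frac{\langle a_i,x-x_t\rangle^2}{w_i^2}.$$
Thus $G_t(x)\le1$ implies $(x-x_t)^\top V_t(x-x_t)\le3$.

For $t<K$, put $\lambda_t=a_{t+1}^\top V_t^{-1}a_{t+1}/w_{t+1}^2$. In Lemma A.2 we then have $\rho\le w_{t+1}\sqrt{3\lambda_t}$, and $|s_{t+1}(x_t)|\le\rho$ by (i). Therefore
$$G_{t+1}(y)-G_t(y)\le\log\frac{w_{t+1}}{s_{t+1}(y)}+\log\frac4A+\frac12\log(A^2\lambda_t).$$
Bernoulli's inequality gives $\log(A^2\lambda_t)\le A^2\log(1+\lambda_t)$. Moreover,
$$\sum_{k\le t<K}\log(1+\lambda_t)=\log\frac{\det V_K}{\det V_k}\le n\log\Big(1+\frac{MD_k^2}{w^2}\Big).$$
Sum over $t$ and use $G_K(y)\ge0$. The last assertion holds because $x_t$, $G_t$ and (i) do not depend on the Euclidean structure or on the scaling of the constraints. □

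## B Proofs

### B.1 Proof of Proposition 3.2

The hyperplane passes through $x_t$, so (i) holds. Let $\hat e=R(x_t+e_t)-R(x_t)$. Then $\|\hat e\|\ge1$ and $\hat e\perp\mathbf 1$. Since $\langle\mathbf 1,R(x_t)\rangle=1$ and $\|R(x_t)\|\le1$, the angle between $\hat e$ and $R(x_t)$ has sine at least $1/\sqrt d$.

The feasible set contains the central section of the ball orthogonal to $R(x_t)$. Hence
$$\langle\hat e,z^A-z^B\rangle\ge2\varrho\operatorname{diam}\mathcal Z/\sqrt d.$$
The left side is the derivative of $\mu\mapsto\langle R(\mu),z^A-z^B\rangle$ along $e_t$. The gradient of this map has norm at most $\sqrt d\operatorname{diam}\mathcal Z$, because $R$ is $\sqrt d$-Lipschitz. Dividing gives (ii). □

### B.2 Proof of Theorem 3.3

Let $\mathbb B$ be the unit ball and $\delta=\min_{1\le i\le N}w_i/N$. We claim that
$$\operatorname{vol}(\mathcal P_{2k}+\delta\mathbb B)\le k^{-1/8}\operatorname{vol}(\mathcal P_k+\delta\mathbb B)\qquad(\sqrt N\le k\le N/2).\tag{4}$$

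Suppose that (4) fails, and put $Q=k^{1/8}$. By John's theorem (John, 1948), there are a point $y$ and an origin-centered ellipsoid $E$ with $y+E\subseteq\mathcal P_{2k}\subseteq y+nE$. Let $h$ be the support function of $E$. Lemma A.1, applied to $\mathcal P_k+\delta\mathbb B$, gives for every unit vector $a$
$$\operatorname{width}_a(\mathcal P_k)\le nQ\big(\operatorname{width}_a(\mathcal P_{2k})+2\delta\big)\le2n^2Q\big(h(a)+\delta\big).$$
For $a=a_i$ with $k<i\le2k$, the left side is at least $w_i\ge N\delta\ge4n^2Q\delta$. So $h(a_i)\ge\delta$, and
$$\operatorname{width}_{a_i}(\mathcal P_k)\le4n^2Q\,h(a_i)\le4n^2Q\,s_i(y).$$
It follows that $y+(\mathcal P_k-y)/(4n^2Q)$ satisfies all the new constraints. It satisfies the old ones by convexity, so it lies in $\mathcal P_{2k}$. Consequently $\mathcal P_k\subseteq y+\Lambda E$ with $\Lambda=4n^3Q$.

Now use the Euclidean structure whose unit ball is $E$. There $s_i(y)\ge1$ for all $i\le2k$, and $2\le w_i\le D_k\le2\Lambda$ for $k<i\le2k$. Also
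$$G_k(y)\le(d+k)\log(1+\Lambda)\le2k\log(2\Lambda).$$
Inequality (3) with $K=2k$ and $A=4e(2\Lambda)^3$ yields
$$k\le\tfrac12nA^2\log(1+k\Lambda^2)\le Cn^{19}k^{3/4}\log(nk).$$
This is false when $k\ge\sqrt N$ and $N$ exceeds a sufficiently large power of $d$. So (4) holds.

Apply (4) to the powers of two in $[\sqrt N,N/2]$. There are at least $c\log N$ of them, and each contributes a factor at most $N^{-1/16}$. Since $\mathcal P_0+\delta\mathbb B\subseteq2\mathbb B$, we obtain $\delta^n\le2^n\exp(-c\log^2N)$. Finally, (2) gives $D_N\le2N\min_iw_i/\kappa=2N^2\delta/\kappa$. □

### B.3 Proof of Theorem 3.4

Let $\mu^\star$ be uniform on $\mathcal P_0$. Almost surely it lies on none of the countably many hyperplanes that the rule can use. Let $\mathcal F_t$ be generated by the first $t$ answers. For $i\le0$, let $w_i$ be the width of $\mathcal P_0$ along $a_i$. Put
$$\xi_i=\log\frac{w_i}{s_i(\mu^\star)}\ge0.$$
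Given $\mathcal F_{i-1}$, hyperplane $i$ is fixed and $\mu^\star$ is uniform on $\mathcal P_{i-1}$. Lemma A.1 and integration give
$$\Pr[\xi_i>x\mid\mathcal F_{i-1}]\le2ne^{-x},\quad\mathbb E[\xi_i\mid\mathcal F_{i-1}]\le\log(2n)+1,\quad\mathbb E[e^{\xi_i/2}\mid\mathcal F_{i-1}]\le\sqrt{8n}.\tag{5}$$
The same bounds hold unconditionally for $i\le0$, and $G_0(\mu^\star)\le\sum_{i\le0}\xi_i$.

**Part 1.** Let $K=\min(N_\varepsilon,K_0)$ for a fixed $K_0\ge1$. By (2), $w_i\ge\kappa\varepsilon/(d+K)$ for $1\le i\le K$. Apply (3) with $k=0$, $y=\mu^\star$ and $A=8e^2n$. Since $\{i\le K\}\in\mathcal F_{i-1}$, taking expectations gives
$$(\log(2n)+2)\,\mathbb EK\le(\log(2n)+1)(d+\mathbb EK)+Cn^3\,\mathbb E\log\frac{d+K}{\kappa\varepsilon}.$$
By Jensen's inequality, $\mathbb EK\le Cd^3\log((d+\mathbb EK)/(\kappa\varepsilon))$. Hence $\mathbb EK\le Cd^3\log(d/(\kappa\varepsilon))$. Let $K_0\to\infty$.

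**Part 2.** The variables $\xi_i$ all depend on the same point $\mu^\star$ and are not adapted, so (5) alone gives no concentration. We first show that each is essentially determined after $o(N)$ further answers. Below, $N$ is large, and $O(\cdot)$ and $o(\cdot)$ may depend on $d$ and $\kappa$.

*Step 1: blocks.* By (2), $w_i\ge D_{i-1}/N^2$ for $1\le i\le N$. Split these indices into the intervals
$$B_j=\{i:2N^{-8(j+1)}<D_{i-1}\le2N^{-8j}\},\qquad j\ge0,$$
and set $B_{-1}=\emptyset$. Let $Z$ count the indices $1\le i\le N$ with $\xi_i>\frac1{30}\log N$. By (5) and Markov's inequality, the event
$$\mathcal E=\Big\{\max_{-n\le i\le N}\xi_i\le3\log N,\quad Z\le N^{59/60}\Big\}$$
has probability $1-O(N^{-1/60})$. On $\mathcal E$, if $i\in B_j$ and $u\in B_{j'}$ with $j'\ge j+2$, then
$$D_{u-1}\le N^{-8}D_{i-1}\le N^{-6}w_i\le N^{-3}s_i(\mu^\star).\tag{6}$$

*Step 2: on $\mathcal E$, every block has size $o(N)$.* Consider a nonempty block $B_j=\{k+1,\dots,K\}$. In
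$$G_k(\mu^\star)=\sum_{i\le k}\log\frac{s_i(x_k)}{s_i(\mu^\star)},$$
term $i$ is at most $\xi_i$. By (6), it is at most $N^{-3}$ when $i$ lies in a block before $B_{j-1}$. Also $D_k/w\le N^{10}$ in this window. So (3) with $A=4N^{1/4}$ gives
$$\tfrac14|B_j|\log N\le\sum_{i\in B_{j-1}\cup B_j}\xi_i+O(\sqrt N\log N).$$

Call $B_j$ *long* if $|B_j|\ge N^{3/4}$. For a long block, the error term can be absorbed by changing $\frac14$ to $\frac15$. Let $L$ be the total size of the long blocks. The predecessor of a long block is either long or shorter than it, so the sum of $|B_{j-1}|+|B_j|$ over long blocks is at most $3L$. Each index is counted at most twice. Summing the inequalities and dividing by $\log N$,
$$\frac L5\le\frac{3L}{30}+6Z.$$
Thus $L\le60Z$, and every block has size at most $60N^{59/60}$. With $h=\lceil120N^{59/60}\rceil$, inequality (6) therefore holds for $u=i+h$ whenever $1\le i\le N-h$.

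*Step 3: concentration.* For $1\le i\le N-h$, define on the whole probability space
$$\xi_i'=\log\frac{w_i}{\max_{\mathcal P_{i+h-1}}s_i}\le\xi_i.$$
This variable is $\mathcal F_{i+h-1}$-measurable. Within one residue class modulo $h$, we may therefore apply the last bound of (5) successively. Hölder's inequality across the $h$ classes gives
$$\mathbb E\exp\Big(\frac1{2h}\sum_i\xi_i'\Big)\le(8n)^{N/(2h)}.$$
Hence $\sum_i\xi_i'\le N(\log(8n)+2)$, except with probability $e^{-N/h}$.

On $\mathcal E$, (6) gives $\xi_i\le\xi_i'+N^{-3}$, and the remaining $d+h$ variables $\xi_i$ sum to $o(N)$. So with probability $1-O(N^{-1/60})$,
$$\sum_{-n\le i\le N}\xi_i\le N(\log(8n)+3).$$

*Step 4: conclusion.* On this event, (3) with $k=0$, $K=N$ and $A=32e^4n$ gives $N\le Cn^3\log(1+2N/w^2)$. Since $D_N\le N^2w$, we obtain
$$\Pr\big[D_N>e^{-cN/d^3}\big]=O(N^{-1/60}).$$
These probabilities are summable over powers of two. The Borel–Cantelli lemma and the monotonicity of $D_N$ prove part 2, with $c$ halved. □

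### B.4 Proof of Theorem 3.6

Fix $\mu^\star$. Almost surely $f_t(\mu^\star)\ne0$ for all $t$, so every $\mathcal P_t$ has nonempty interior. Rescaling constraints changes none of $x_t,H_t,G_t$. We therefore take $s_{t+1}=\sigma_tf_t$, where $\sigma_t=\operatorname{sign}f_t(\mu^\star)$. Define
$$\nu_t=r_t+\frac{\|\mu^\star-x_t\|}{\sqrt n},\qquad U_t=\nu_t+|\langle e_t,\mu^\star-x_t\rangle|,\qquad Y_t=\frac{(|b_t|+3\|\alpha_t\|)\,U_t}{|f_t(\mu^\star)|}.$$
Let $K=\min(N_\varepsilon,K_0)$ and $\ell=\log((d+\mathbb EK)/(\eta\varepsilon))$. By (1),
$$\frac{\varepsilon}{2(d+K)}\le r_t\le\nu_t\le2\qquad(t<K).\tag{7}$$

*Step 1: the ellipsoid often has the right scale.* Given the past, $f_t(\mu^\star)$ has a symmetric unimodal density centered at $\langle e_t,\mu^\star-x_t\rangle$. This density is at most $1/(\eta\nu_t)$ everywhere, and at most $1/(2x)$ at distance $x$ from its center. Either $\nu_t\ge U_t/2$, or the center has absolute value at least $U_t/2$. In both cases the density is at most $2/(\eta U_t)$ on $[-U_t/4,U_t/4]$.

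Thus $\Pr[|f_t(\mu^\star)|\le xU_t\mid\text{past}]\le4x/\eta$ for all $x>0$. By Cauchy–Schwarz, there is an absolute constant $C_0\ge e$ with
$$\mathbb E[Y_t^{1/4}\mid\text{past}]\le(C_0/\eta)^{1/4},\qquad\text{hence}\qquad\mathbb E[\log Y_t\mid\text{past}]\le\log(C_0/\eta).\tag{8}$$

Since $\mu^\star$ may lie on the boundary of $\mathcal P_0$, we use the nearby point $y=\mu^\star+\zeta(x_0-\mu^\star)$, where
$$\zeta=\min\Big\{1,\ \min_{t<K}\frac{|f_t(\mu^\star)|}{3\|\alpha_t\|}\Big\}.$$
Then $s_{t+1}(y)\ge|f_t(\mu^\star)|/2$ for $t<K$, and $G_0(y)\le d\log(1/\zeta)$. Lemma A.2 gives
$$0\le G_K(y)\le d\log\frac1\zeta+\sum_{t<K}\log\frac{2Y_tr_t}{U_t}.$$
By (7),
$$\log\frac1\zeta\le\log\frac{2(d+K)}\varepsilon+4\log\Big(1+\sum_{t<K}Y_t^{1/4}\Big),$$
and this has expectation at most $C\ell$ by (8) and Jensen's inequality. With $\Lambda=(2C_0/\eta)^2$, we conclude that
$$\mathbb E\sum_{t<K}\log\frac{U_t}{r_t}\le\tfrac12\,\mathbb EK\,\log\Lambda+Cd\ell.$$
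Call step $t$ *good* if $U_t\le\Lambda r_t$, and let $K_{\rm good}$ count the good steps before $K$. All terms on the left are nonnegative, so
$$\mathbb EK\le2\,\mathbb EK_{\rm good}+Cd\ell.\tag{9}$$

*Step 2: good steps give symmetric cuts near $\mu^\star$.* For a power of two $\nu$, say that step $t$ has *class* $\nu$ if $\nu/2<\nu_t\le\nu$. Fix a class. At a good step of this class, $r_t\le\nu<2\Lambda r_t$.

With probability at least $1/2$, both $\|g_t\|\le2\sqrt n$ and $|\langle g_t,\mu^\star-x_t\rangle|\le2\|\mu^\star-x_t\|$. Given such a $g_t$, the variable $f_t(\mu^\star)$ is Cauchy with scale $\eta r_t$ and with center of absolute value at most $2\Lambda r_t$. Its density on $[-\nu,\nu]$ is therefore at least $p/(2\nu)$, where $p=\eta/(27\Lambda^2)$.

Split off this uniform component with an auxiliary coin, and call the step a *hit* when that component is used. A good step is a hit with probability at least $p/2$. Given the past and a hit:

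- $\|\alpha_t\|\le3$;
- the law of $g_t$ is at most twice the Gaussian law;
- $f_t(\mu^\star)$ is uniform on $[-\nu,\nu]$ and independent of $g_t$.

*Step 3: groups of hits.* Let $M=\lceil C_1\Lambda^2n/\eta^2\rceil$. Here $c_1$ will be a small absolute constant, and $C_1$ a large one chosen after it. Divide the hits of the class into consecutive groups of $M$. Complete an unfinished group with fictitious hits having the three properties above. A group *succeeds* if

- (a) $\|\sum_i\sigma_i\alpha_i\|\le6\sqrt M$, and
- (b) for every unit vector $v$, fewer than $M/2$ of its members satisfy $|\langle\alpha_i,v\rangle|\le c_1\eta/\sqrt n$.

We show that a group succeeds with probability at least $1/2$, given the history before it. The terms in (a) are martingale differences, so their sum has second moment at most $9M$. Thus (a) fails with probability at most $1/4$.

For (b) we average over a small ball, a device similar to the smoothing argument of Oliveira (2016). Call a point $u$ with $1/2\le\|u\|\le2$ *bad* if at least $M/4$ members satisfy $|\langle\alpha_i,u\rangle|\le2c_1\eta/\sqrt n$. For fixed $u$, each such event has conditional probability at most $7c_1$. So $u$ is bad with probability at most $2^M(7c_1)^{M/4}\le e^{-M}$.

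Suppose (b) fails at $v$, and draw $u$ uniformly from the ball of radius $c_1\eta/6$ about $v$. For each $i$, Chebyshev's inequality gives $|\langle\alpha_i,u-v\rangle|\le c_1\eta/\sqrt n$ with probability at least $3/4$. By Markov's inequality, at least half of this ball is bad. Bad points then fill a fraction at least $\frac12(c_1\eta/12)^n$ of $2\mathbb B$. By Fubini's theorem and Markov's inequality, this has probability at most
$$2e^{-M}\big(12/(c_1\eta)\big)^n\le1/4.$$

*Step 4: a successful group ends the good steps of its class.* Let $t$ be a later step of class $\nu$, so that $\|x_t-\mu^\star\|\le\sqrt n\,\nu$. By (a), the slacks of the group's constraints at $x_t$ satisfy
$$\sum_i\sigma_if_i(x_t)=\sum_i|f_i(\mu^\star)|+\Big\langle\sum_i\sigma_i\alpha_i,\ x_t-\mu^\star\Big\rangle\le M\nu+6\sqrt{Mn}\,\nu\le7M\nu.$$
They are positive, so at least $3M/4$ of them are at most $28\nu$. Combining this with (b) for $v=e_t$,
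$$r_t^{-2}=e_t^\top H_te_t\ge\frac M4\cdot\frac{c_1^2\eta^2}{n(28\nu)^2}\ge\frac{4\Lambda^2}{\nu^2}.$$
Hence $\Lambda r_t\le\nu/2<U_t$, and step $t$ is not good.

*Step 5: conclusion.* Given the history at the first visit to a class, the class has at most $2M$ hits in expectation. It therefore has at most $4M/p\le C\eta^{-11}n$ good steps in expectation. By (7), the expected number of classes visited before $K$ is at most $C\ell$. So (9) gives
$$\mathbb EK\le C\eta^{-11}d\log\frac{d+\mathbb EK}{\eta\varepsilon}.$$
This implies $\mathbb EK\le C\eta^{-12}d\log(d/\varepsilon)$. Let $K_0\to\infty$. □

### B.5 Proof of Corollary 3.7

The argument follows Theorem 3.3 of Anonymous (2026). Since $\mu^\star\in\mathcal P_N$, the worst-case value of any policy is at most its true value. It is smaller by at most $T\overline B_\phi\sqrt d\,D_N$, because $R$ is $\sqrt d$-Lipschitz and $\|\bar z(\pi)\|\le T\overline B_\phi$. A maximizer of the worst-case value therefore loses at most this amount. The remaining claims follow from Theorems 3.3 and 3.4. □
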